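# Finite Exactness of the Reformulation-Linearization Technique for Convex Polynomial Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** *We study the hierarchy of relaxations that the Reformulation-Linearization Technique (RLT) generates for maximizing a polynomial over a polytope. We show that for every polytope and every degree $d$, a single finite level is exact for all polynomials of degree at most $d$ that are convex on the polytope. For simplices we determine the order of this level: the smallest level that is exact in all dimensions is $\Theta(d^3/\log^2 d)$. From that level onwards, the relaxations of these polynomials have diagonal optimal solutions, and linear matrix inequalities are redundant. Adding such inequalities to the whole hierarchy does not change the order of the threshold. For arbitrary polynomials of degree at most $d$ over simplices, the worst-case relative error of level $r\ge d^3$, taken over all dimensions, is $\Theta(d^3/r)$, with or without linear matrix inequalities. Our levels are explicit for Cartesian products of simplices, but not for general polytopes.*

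**Keywords** Reformulation-Linearization Technique · Concave Minimization · Finite Convergence · Semidefinite Optimization

## 1 Introduction

This paper concerns optimization problems of the form

$$
\sup_{x}\; f(x)+g(x)\quad\text{s.t.}\quad Ax\le b,\;\; x\in\mathbb R^n, \tag{1}
$$

where the feasible region $P$ is a non-empty polytope, $f$ is a polynomial of degree at most $d\ge2$, and $g:\mathbb R^n\to\mathbb R$ is concave. We are mainly interested in polynomials $f$ that are convex on $P$. For $g=0$ this is the classical concave minimization problem, which is NP-hard already for quadratic functions over a hypercube.

The Reformulation-Linearization Technique (RLT) multiplies the slack functions $\ell_i(y)=b_i-a_i^\top y$ with each other and replaces every monomial with a decision variable [21, 22]. We collect these variables in a linear functional $L$ on the polynomials of degree at most $r$. The RLT relaxation of level $r\ge d$ is

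$$
\begin{aligned}
\sup_{L,\,x}\quad & L(f)+g(x)\\
\text{s.t.}\quad & L(1)=1,\quad L(y_i)=x_i && \forall i=1,\dots,n\\
& L(\ell^\alpha)\ge0 && \forall \alpha:\ |\alpha|\le r .
\end{aligned} \tag{2}
$$

The RLT/SDP relaxation of level $r$ adds the linear matrix inequalities (LMIs)

$$
L(\ell^\alpha h^2)\ge 0\qquad\text{for all $\alpha$ and polynomials } h \text{ with } |\alpha|+2\deg h\le r. \tag{3}
$$

For $r=2$, they add the familiar constraint $X\succeq xx^\top$ on the matrix $X=L(yy^\top)$.

For binary problems, the RLT hierarchy is exact after finitely many levels [21]. For continuous problems with $g=0$, Handelman's theorem [14] only guarantees convergence in the limit, and no level is exact if a non-constant $f$ has an interior maximizer [17]. Certificates for polynomials with zeros on the boundary are developed in [5, 7], but their degrees depend on the individual polynomial. Tawarmalani [24] obtains finite convergence for concave minimization with a different hierarchy, built on rational barycentric coordinates.

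Selvi, den Hertog and Wiesemann [20] show that over a simplex, every feasible matrix $X$ of the second level is dominated by $\operatorname{diag}(x)$ in the semidefinite order. For a convex quadratic $f$, and more generally for their monotone liftings, both the matrix variable and the LMI can therefore be dropped. Over a general polytope, they show that lifting the problem to the simplex of vertex weights is at least as tight as the second RLT/SDP level. This raises three questions. Does the collapse to a diagonal solution persist at the higher levels, for convex polynomials of higher degree? Do the LMIs make it happen earlier? Does RLT in the original space ever catch up with the vertex lifting? We answer them as follows.

1. Over simplices of any dimension, level $(16/9+o(1))\,d^3/\ln^2 d$ is exact for all convex polynomials of degree at most $d$, and the relaxation has a diagonal optimal solution (Theorem 2 and Corollary 2).
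2. Level $\Omega(d^3/\ln^2 d)$ is necessary for exactness in all dimensions, even with the LMIs (3) (Theorem 3).
3. Over every polytope, a finite RLT level matches the vertex lifting for all convex polynomials of degree at most $d$. This level depends on the polytope and on $d$, but not on $f$ or $g$ (Theorem 5).

When $g\ne0$, exactness means that the relaxation replaces $f$ with its concave envelope. It does not mean that the relaxation solves (1). Our results describe the strength of the relaxations; a convex function by itself can of course be maximized over a simplex by inspecting the vertices.

Our analysis also settles how the error for *arbitrary* polynomials over simplices depends on the degree. Relative to the range of $f$, the error of level $r$ is at most $1/(r-1)$ for quadratics [2]. For general $d$, de Klerk, Laurent and Parrilo [9] prove a dimension-free bound of order $1/r$ whose constant contains the factor $\binom{2d-1}{d}d^d$. Related bounds depend on the coefficients of $f$ [15, 18] or on the dimension [23]. We show that for $r\ge d^3$, the dimension-free worst case is $\Theta(d^3/r)$ for both hierarchies (Theorems 1 and 3).

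Our upper bounds view a Bernstein coefficient as a Dirichlet average with a negative parameter. Such continuations are classical [6, 12], as are the Chebyshev–Markov rational functions with which we control them [3]. The central Bernstein coefficient of a convex binary form is studied in [10].

The exponent 3 is that of the quantum collision problem [1]. For $r\gg d^3$, the order of our error bound could also be deduced from Zhandry's analysis of small-range distributions [26]; the sharp exactness threshold requires a bound for $r\ll d^3$. Our worst-case instances combine a polynomial modelled on the collision algorithm of [4] with the parity systems of [13, 19] and the graph construction of [11, 25].

Section 2 proves the upper bounds for simplices, and Section 3 constructs matching instances. Appendix A treats Cartesian products of simplices and general polytopes.

**Notation.** We write $\Delta=\{y\in\mathbb R^n_+:\sum_i y_i=1\}$ and denote its vertices by $e_i$. The extrema of $f$ over the feasible region are $f_{\max}$ and $f_{\min}$. For a multi-index $\alpha$, we set $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $y^\alpha=\prod_i y_i^{\alpha_i}$. The falling and rising factorials are $t^{\underline k}=t(t-1)\cdots(t-k+1)$ and $t^{\overline k}=t(t+1)\cdots(t+k-1)$; for vectors, they are multiplied over the components. For an index set $U$, we write $y(U)=\sum_{i\in U}y_i$.

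## 2 The RLT and RLT/SDP Hierarchies over Simplices

The following property is the subject of this paper.

**Definition 1** Level $r\ge d$ of a hierarchy is *exact in degree $d$ over $P$* if $L(f)\le f_{\max}$ for every feasible $L$ and every polynomial $f$ of degree at most $d$ that is convex on $P$. We denote by $r_{\rm RLT}(d)$ and $r_{\rm SDP}(d)$ the smallest levels at which RLT and RLT/SDP, respectively, are exact in degree $d$ over the simplices of all dimensions.

Exactness is inherited by higher levels, and $r_{\rm SDP}(d)\le r_{\rm RLT}(d)$. Although Definition 1 does not mention $g$, it determines the relaxation for every $g$.

**Proposition 1** *Suppose that level $r$ of either hierarchy is exact in degree $d$ over $P$, and let $f$ be convex on $P$ and of degree at most $d$. Then the relaxation has an optimal solution of the form $L(p)=\sum_v\lambda_v\,p(v)$, where $\lambda$ is a probability vector on the vertices $v$ of $P$. Its optimal value is*

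$$
\max_\lambda\;\sum_v\lambda_v f(v)+g\Big(\sum_v\lambda_v v\Big). \tag{4}
$$

*Proof* Let $(L,x)$ be feasible, so that $x\in P$. Choose $\lambda$ to maximize $\sum_v\lambda_vf(v)$ subject to $\sum_v\lambda_vv=x$. Linear programming duality gives an affine function $a$ with $a\ge f$ at all vertices and $a(x)=\sum_v\lambda_vf(v)$. The convex polynomial $f-a$ is non-positive on $P$, so exactness yields $L(f)\le L(a)=\sum_v\lambda_vf(v)$. Conversely, every $\lambda$ defines a functional that satisfies (2) and (3), and the maximum in (4) is attained by compactness. $\square$

For the rest of this section we take $P=\Delta$, which loses no generality because both hierarchies are affinely invariant. The RLT constraints then state that $L(y^\alpha)\ge0$ for $|\alpha|\le r$ and that $L$ vanishes on the multiples of $1-\sum_iy_i$ of degree at most $r$.

For $|\alpha|=r$, define the *Bernstein coefficient* $B_\alpha$ as the linear functional with

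$$
B_\alpha(y^\beta)=\alpha^{\underline\beta}\,/\,r^{\underline{|\beta|}}\qquad\forall\beta:\ |\beta|\le r .
$$

Expanding $L(y^\beta)=L\big(y^\beta(\sum_iy_i)^{r-|\beta|}\big)$ shows that every feasible $L$ satisfies

$$
L=\sum_{|\alpha|=r}\pi_\alpha B_\alpha,\qquad\text{where }\ \pi_\alpha=\frac{r!}{\alpha!}L(y^\alpha)\ge0\ \text{ and }\ \sum_\alpha \pi_\alpha=1. \tag{5}
$$

It thus suffices to bound the Bernstein coefficients.

For $x\in\Delta$ and $\theta>0$, let $Y_\theta$ have the Dirichlet distribution with parameter vector $\theta x$, where components with $x_i=0$ are identically zero. Then $Y_\theta\in\Delta$, $\mathbb E[Y_\theta]=x$ and

$$
\mathbb E[Y_\theta^\beta]=(\theta x)^{\overline\beta}\,/\,\theta^{\overline{|\beta|}}. \tag{6}
$$

**Lemma 1** *Let $f$ have degree at most $d\le r$, and let $x=\alpha/r$ with $|\alpha|=r$. Then $\varphi(\theta)=\mathbb E[f(Y_\theta)]$ is a rational function of the form*

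$$
\varphi(\theta)=\frac{N(\theta)}{(\theta+1)\cdots(\theta+d-1)},\qquad \deg N\le d-1,
$$

*and it satisfies $\varphi(\infty)=f(x)$ and $\varphi(-r)=B_\alpha(f)$.*

*Proof* By linearity, it suffices to consider a non-constant monomial. Cancelling one factor $\theta$ in (6) gives the stated form, and the limit at infinity is $x^\beta$. The value at $-r$ follows from $(-t)^{\overline k}=(-1)^kt^{\underline k}$. $\square$

We therefore need to extrapolate a rational function from the positive half-line to the point $-r$.

**Lemma 2** *Let $a_1,\dots,a_\mu\in(0,r)$, not necessarily distinct, and let $\varphi(\theta)=N(\theta)/\prod_j(\theta+a_j)$ for a real polynomial $N$ of degree at most $\mu$. If $\varphi$ maps $(0,\infty)$ into an interval of length $\rho$, then*

$$
|\varphi(-r)-\varphi(\infty)|\le\rho\,\sinh^2\sigma,\qquad\text{where }\ \sigma=\sum_{j=1}^\mu\operatorname{artanh}\sqrt{a_j/r}.
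$$

*Proof* On $[0,\infty]$, the function $\omega(\theta)=\sum_j\arctan\sqrt{a_j/\theta}$ decreases continuously from $\mu\pi/2$ to $0$. Let $\infty=\theta_0>\theta_1>\dots>\theta_\mu=0$ be the points with $\omega(\theta_k)=k\pi/2$, and consider

$$
T(\theta)=\cos2\omega(\theta)=\frac{\prod_j(\sqrt\theta+\mathrm i\sqrt{a_j})^2+\prod_j(\sqrt\theta-\mathrm i\sqrt{a_j})^2}{2\prod_j(\theta+a_j)} .
$$

The numerator is a real even polynomial of degree $2\mu$ in $\sqrt\theta$, so $T$ has the same form as $\varphi$. We have $T(\theta_k)=(-1)^k$, and substituting $\sqrt\theta=\mathrm i\sqrt r$ gives $T(-r)=\cosh2\sigma$.

The numerator of $\varphi-\varphi(\infty)$ has degree less than $\mu$. Lagrange interpolation at $\theta_1,\dots,\theta_\mu$ therefore yields

$$
\varphi(-r)-\varphi(\infty)=\sum_{k=0}^\mu w_k\,\varphi(\theta_k), \tag{7}
$$

where

$$
w_k=\prod_{j=1}^\mu\frac{\theta_k+a_j}{a_j-r}\prod_{\substack{1\le l\le\mu\\ l\ne k}}\frac{-r-\theta_l}{\theta_k-\theta_l}\quad (k\ge1),\qquad w_0=-\sum_{k=1}^\mu w_k .
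$$

For $k\ge1$, the sign of $w_k$ is $(-1)^{\mu}(-1)^{\mu-1}(-1)^{k-1}=(-1)^k$. Applying (7) to $\prod_{k\ge1}(\theta-\theta_k)/\prod_j(\theta+a_j)$ shows that

$$
w_0=\frac{\prod_{k\ge1}(r+\theta_k)}{\prod_j(r-a_j)}-1\ge0 .
$$

Applying (7) to $T$ now gives $\sum_k|w_k|=\cosh2\sigma-1=2\sinh^2\sigma$. Since the weights sum to zero, we may shift $\varphi$ by a constant so that $|\varphi|\le\rho/2$ on $[0,\infty]$. The claim then follows from (7). $\square$

For $r\ge d$, we set

$$
\varepsilon(d,r)=\sinh^2\sigma(d,r),\qquad \sigma(d,r)=\sum_{j=1}^{d-1}\operatorname{artanh}\sqrt{j/r}\;\le\;\frac23\cdot\frac{\sqrt{d^3/r}}{1-(d-1)/r}. \tag{8}
$$

The inequality uses $\operatorname{artanh}t\le t/(1-t^2)$ and $\sum_{j<d}\sqrt j\le\frac23d^{3/2}$. For $r\ge d^3$, the denominator in (8) is at least $7/8$. Since $\sinh$ is convex on $\mathbb R_+$ and $\sinh(16/21)<1$, we obtain

$$
\varepsilon(d,r)\le d^3/r\qquad\forall r\ge d^3. \tag{9}
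$$

Our first theorem does not require convexity.

**Theorem 1** *Let $f$ be any polynomial of degree at most $d$ on $\Delta$, and let $r\ge d$. Then*

$$
|B_\alpha(f)-f(\alpha/r)|\le\varepsilon(d,r)\,(f_{\max}-f_{\min})\qquad\forall\alpha:\ |\alpha|=r .
$$

*In particular, for $g=0$ the optimal value $z_r$ of the level-$r$ RLT relaxation satisfies*

$$
f_{\max}\le z_r\le\max_{|\alpha|=r}f(\alpha/r)+\varepsilon(d,r)\,(f_{\max}-f_{\min}).
$$

*Proof* The function $\varphi$ of Lemma 1 maps $(0,\infty)$ into $[f_{\min},f_{\max}]$, so the first statement is Lemma 2 with $a_j=j$. The second follows from (5) and the feasibility of point evaluations. $\square$

For $d=2$ we recover the known value $\varepsilon(2,r)=1/(r-1)$. We also obtain a version of Pólya's theorem that involves neither the dimension nor the coefficients.

**Corollary 1** *If a form $f$ of degree $d$ is positive on $\Delta$ and $r\ge d^3f_{\max}/f_{\min}$, then all coefficients of $(\sum_iy_i)^{r-d}f(y)$ are positive.*

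*Proof* The coefficient of $y^\alpha$ is $(r!/\alpha!)B_\alpha(f)$. Theorem 1 and (9) give $B_\alpha(f)\ge f_{\min}^2/f_{\max}>0$. $\square$

To pass from a small error to no error, we need an estimate that scales with the value of the polynomial at $x$ rather than with its range. Concavity provides one. Let $\kappa_d=\lceil d/2\rceil(\lceil d/2\rceil+1)$, and note that $\kappa_d\le d^2$.

**Lemma 3** *If a polynomial $p$ of degree at most $d$ is concave and non-negative on $\Delta$, then*

$$
0\le\theta\,\big(p(x)-\mathbb E[p(Y_\theta)]\big)\le\kappa_d\,p(x)\qquad\forall x\in\Delta,\ \forall\theta>0 .
$$

*Proof* The first inequality is Jensen's. For the second, fix $y\in\Delta$ and let $V$ be a random vertex with mean $y$. The polynomial $G(t)=\mathbb E[p(y+t(V-y))]$ is concave on $[0,1]$. It satisfies $G(0)=p(y)$, $G'(0)=0$, $G(1)\ge0$ and

$$
G''(0)=\mathcal Ap(y):=\sum_iy_i\,\partial_i^2p(y)-\sum_{i,j}y_iy_j\,\partial_i\partial_jp(y).
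$$

The Gauss–Lobatto rule with $J$ nodes on $[0,1]$ has positive weights, gives each endpoint the weight $1/(J(J-1))$, and is exact up to degree $2J-3$ [8]. We apply it with $J=\lceil d/2\rceil+1$ to the non-negative polynomial $-(1-t)G''(t)$, whose degree is at most $d-1$. This yields

$$
p(y)\ge G(0)-G(1)=-\int_0^1(1-t)G''(t)\,\mathrm dt\ge-\mathcal Ap(y)/\kappa_d. \tag{10}
$$

We next use the stationarity identity of the Dirichlet distribution,

$$
\mathbb E\big[\mathcal Ap(Y_\theta)+\theta\,\nabla p(Y_\theta)^\top(x-Y_\theta)\big]=0. \tag{11}
$$

To verify it, note that for the monomial $y^\beta$ the function inside the expectation is

$$
\sum_{i:\,\beta_i>0}\beta_i\Big[(\theta x_i+\beta_i-1)\,y^{\beta-e_i}-(\theta+|\beta|-1)\,y^\beta\Big],
$$

and each bracket has expectation zero by (6). Concavity, (11), (10) and Jensen's inequality now give, in this order,

$$
\theta\big(p(x)-\mathbb E[p(Y_\theta)]\big)\le\theta\,\mathbb E\big[\nabla p(Y_\theta)^\top(x-Y_\theta)\big]=-\mathbb E[\mathcal Ap(Y_\theta)]\le\kappa_d\,\mathbb E[p(Y_\theta)]\le\kappa_d\,p(x).\qquad\square
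$$

The main result of this section combines the three lemmas.

**Theorem 2** *Level $r\ge d$ of the RLT hierarchy is exact in degree $d$ over every simplex whenever $\kappa_d\,\varepsilon(d,r)\le r$. In particular, $r_{\rm RLT}(2)=2$, $r_{\rm RLT}(d)\le d^3$ for all $d\ge2$, and*

$$
r_{\rm RLT}(d)\le\Big(\frac{16}9+o(1)\Big)\frac{d^3}{\ln^2d}\qquad\text{as }d\to\infty .
$$

*Proof* Let $f$ be convex on $\Delta$ and of degree at most $d$. Set $p=f_{\max}-f$, fix $x=\alpha/r$ with $|\alpha|=r$, and consider

$$
\psi(\theta)=\theta\,\big(p(x)-\mathbb E[p(Y_\theta)]\big).
$$

By Lemma 1, the expression in parentheses has denominator $(\theta+1)\cdots(\theta+d-1)$ and vanishes at infinity. Its numerator thus has degree at most $d-2$, so Lemma 2 applies to $\psi$. By Lemma 3, $\psi$ maps $(0,\infty]$ into $[0,\kappa_dp(x)]$. Hence

$$
r\,\big(B_\alpha(p)-p(x)\big)=\psi(-r)\ge\psi(\infty)-\varepsilon(d,r)\kappa_d\,p(x)\ge-\varepsilon(d,r)\kappa_d\,p(x).
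$$

If $\kappa_d\varepsilon(d,r)\le r$, then $B_\alpha(p)\ge0$ for all $\alpha$, and (5) gives $L(f)\le f_{\max}$ for every feasible $L$.

The condition holds for $d=r=2$, and by (9) it holds for $r=d^3$. Finally, fix $\gamma>16/9$ and let $r=\lceil\gamma d^3/\ln^2d\rceil$. By (8),

$$
\kappa_d\,\varepsilon(d,r)\le d^2e^{2\sigma(d,r)}\le d^{\,2+4/(3\sqrt\gamma)+o(1)} .
$$

Since $4/(3\sqrt\gamma)<1$, this is less than $r$ for large $d$. $\square$

**Corollary 2** *Let $f$ be convex on $\Delta$ and of degree at most $d$, and let $r\ge r_{\rm RLT}(d)$. For every concave $g$, the RLT and RLT/SDP relaxations of level $r$ both have the optimal value*

$$
\max_{x\in\Delta}\ \sum_{i=1}^nx_if(e_i)+g(x).
$$

*It is attained by a diagonal solution, that is, $L(y_i^k)=x_i$ for $1\le k\le r$, and $L$ vanishes on all monomials that contain two different variables.*

*Proof* Apply Proposition 1, and note that $\lambda=x$ over the simplex. $\square$

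## 3 Worst-Case Instances

We now show that Theorems 1 and 2 have the right order, even for RLT/SDP. We use the following known result.

**Proposition 2 (Grigoriev [13], Schoenebeck [19])** *There is a constant $C$ such that for every integer $r\ge1$, there is a system of $M$ equations, $25r\le M\le Cr$, in unknowns $z\in\{-1,1\}^N$ with the following properties.*

1. *Each equation has the form $z_uz_vz_w=c$ with distinct $u,v,w$ and $c\in\{-1,1\}$, and no $z$ satisfies more than $0.6M$ equations.*
2. *There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $6r$ on $\{-1,1\}^N$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[h^2]\ge0$ whenever $\deg h\le3r$, and $\tilde{\mathbb E}[(z_uz_vz_w-c)h]=0$ for each equation whenever $\deg h\le6r-3$.*

The usual statement concerns random systems in which $M$ is a large constant multiple of $N$ and the degree is a small constant multiple of $N$. Our form follows by taking $N$ to be a large multiple of $r$.

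Fix $r\ge d\ge2$ and such a system. We build a graph on $n=4M$ nodes, one for each equation and each satisfying assignment of its three unknowns. Two nodes are adjacent if they give different values to a common unknown. A stable set contains at most one node per equation and extends to an assignment $z$, so its size is at most $a:=0.6M$. We denote by $\Gamma(S)$ the union of a node set $S$ and all its neighbours.

Let $I_i(z)$ be the cubic polynomial that indicates whether $z$ agrees with node $i$. We define

$$
L(p)=\tilde{\mathbb E}\big[p\big(I_1/M,\dots,I_n/M\big)\big]\qquad\text{for }\deg p\le r. \tag{12}
$$

This functional is feasible at level $r$ of RLT/SDP over $\Delta$. Indeed, the four indicators of an equation sum to $(1+c\,z_uz_vz_w)/2$, so $L$ vanishes on the multiples of $1-\sum_iy_i$. Moreover, $I^\alpha=(I^\alpha)^2$ on the cube, so $L(y^\alpha h^2)$ is the value of $\tilde{\mathbb E}$ at the square of a function of degree at most $3r$.

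Under $L$, the neighbourhood of $k$ sampled nodes will behave as if its weight were at most $k/M$. At genuine points of the simplex it is typically heavier.

**Lemma 4** *Let $y\in\Delta$, and let $S$ be the set of nodes obtained in $k$ independent draws from $y$. For every $\delta>0$,*

$$
\mathbb P\big[y(\Gamma(S))<\delta\big]\le e^{a\delta}\,(\delta+1/e)^k .
$$

*Proof* Every set $U$ of nodes with positive weights satisfies the weighted Caro–Wei inequality

$$
\sum_{i\in U}\frac{y_i}{y(\Gamma(\{i\})\cap U)}\le a. \tag{13}
$$

To see this, give each $i\in U$ an independent exponential clock of rate $y_i$. The nodes that ring before all their neighbours in $U$ form a stable set, whose expected size is the left-hand side of (13).

Let $S_t$ be the set of the first $t$ draws, and put $m_t=y(\Gamma(S_t))$. Condition on these draws, and let $U$ consist of the nodes of positive weight outside $\Gamma(S_t)$. The next draw lies in $\Gamma(S_t)$ with probability $m_t$. If it is $i\in U$, then $m_{t+1}-m_t=y(\Gamma(\{i\})\cap U)$. Since $e^{-s}\le1/(es)$ for $s>0$, inequality (13) bounds the conditional expectation of $e^{-a(m_{t+1}-m_t)}$ by $m_t+1/e$.

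As $m_t$ is non-decreasing, the variables $W_t=e^{-am_t}\mathbf 1[m_t<\delta]$ satisfy $\mathbb E[W_{t+1}]\le(\delta+1/e)\,\mathbb E[W_t]$. The claim follows from $W_0=1$ and $\mathbb P[m_k<\delta]\le e^{a\delta}\,\mathbb E[W_k]$. $\square$

We spend half of the degree on sampling and the other half on amplifying this difference. Let

$$
k=\lfloor d/2\rfloor,\qquad \nu=d-k,\qquad \delta=\frac{5k}{4M}\le\frac1{20},\qquad u=\nu^2\delta .
$$

Since $d^3/12\le\nu^2k\le d^3$, we have

$$
\frac{d^3}{10\,Cr}\le u\le\frac{d^3}{20\,r}. \tag{14}
$$

With $T_\nu$ the Chebyshev polynomial of degree $\nu$, define

$$
R(t)=T_\nu\Big(\frac{1+\delta-2t}{1-\delta}\Big),\qquad q(y)=\sum_{i_1,\dots,i_k=1}^ny_{i_1}\cdots y_{i_k}\;R\big(y(\Gamma(\{i_1,\dots,i_k\}))\big).
$$

The polynomial $q$ has degree at most $d$.

**Lemma 5** *We have $-1\le q\le1+0.9^k\big(\cosh(3\sqrt u)-1\big)$ on $\Delta$, whereas the functional (12) satisfies*

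$$
L(q)\ge\max\Big\{1+0.4u,\ \tfrac12e^{\sqrt{0.4u}}\Big\}.
$$

*Proof* On $\Delta$ we have $q(y)=\mathbb E[R(y(\Gamma(S)))]$, with $S$ as in Lemma 4. The polynomial $R$ satisfies $|R|\le1$ on $[\delta,1]$, and on $[0,\delta]$ it decreases from $R(0)$ to $1$. Since $(1+\delta)/(1-\delta)\le\cosh(3\sqrt\delta)$, we have $R(0)\le\cosh(3\sqrt u)$. Finally, $a\delta=3k/4$, so Lemma 4 bounds the probability of $y(\Gamma(S))<\delta$ by $\big(e^{3/4}(1/20+1/e)\big)^k\le0.9^k$. This proves the bounds on $q$.

If $I_{i_1}(z)\cdots I_{i_k}(z)\ne0$, then $z$ agrees with all nodes of $S=\{i_1,\dots,i_k\}$ and with none of their neighbours. In that case $\sum_{i\in\Gamma(S)}I_i(z)/M=|S|/M\le k/M=0.8\delta$. The numbers $L(y_{i_1}\cdots y_{i_k})$ are non-negative and sum to one, so

$$
L(q)=\sum_{i_1,\dots,i_k}L(y_{i_1}\cdots y_{i_k})\,R(|S|/M)\ge R(0.8\delta)\ge T_\nu(1+0.4\delta).
$$

It remains to use $T_\nu(1+s)\ge1+\nu^2s$ and $T_\nu(1+s)\ge\cosh(\nu\sqrt s)$ for $s\in[0,1]$. The latter holds because $\cosh\sqrt s\le1+s$. $\square$

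**Theorem 3** *There is a constant $c>0$ such that the following statements hold for all $d\ge2$.*

1. *We have $r_{\rm SDP}(d)\ge c\,d^3/\ln^2d$. Hence $r_{\rm RLT}(d)$ and $r_{\rm SDP}(d)$ are both $\Theta(d^3/\ln^2d)$.*
2. *For every $r\ge d^3$, there are a simplex and a polynomial $f$ of degree at most $d$, non-constant on that simplex, whose level-$r$ RLT/SDP relaxation with $g=0$ has a value of at least $f_{\max}+c\,(d^3/r)(f_{\max}-f_{\min})$.*

*Proof* For the first statement we may assume that $d$ is large, since $r_{\rm SDP}(d)\ge d$. Take $r=\lfloor d^3/(1600\,C\ln^2d)\rfloor$, so that $r\ge d$ and $n\le d^3$. By (14), we have $u\ge160\ln^2d$ and $u=\mathcal O(\ln^2d)$. Thus $\cosh(3\sqrt u)$ grows at most polynomially in $d$, while $0.9^k$ decays exponentially. Lemma 5 gives

$$
|q|\le2\ \text{ on }\Delta\qquad\text{and}\qquad L(q)\ge d^8/2 .
$$

We now make $q$ convex. Let $p$ have degree at most $d$. Markov's inequality on the segment from $y\in\Delta$ to $e_i$ gives $|\nabla p(y)^\top(e_i-y)|\le2d^2\max_\Delta|p|$. The derivative of $p$ in the direction $e_i-e_1$ is therefore bounded by $4d^2\max_\Delta|p|$ on $\Delta$. A vector $h$ with $\sum_ih_i=0$ equals $\sum_ih_i(e_i-e_1)$, so two applications of this bound yield

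$$
|h^\top\nabla^2q(y)\,h|\le32d^4\|h\|_1^2\le32d^7\|h\|_2^2\qquad\forall y\in\Delta .
$$

Hence $f(y)=q(y)+16d^7\|y\|_2^2$ is convex on $\Delta$. For large $d$ it satisfies

$$
L(f)\ge L(q)\ge d^8/2>2+16d^7\ge f_{\max},
$$

so level $r$ is not exact. The matching upper bound is Theorem 2.

For the second statement, let $r\ge d^3$ and suppose first that $d\ge74$. Then $0.9^k\le1/45$. Also $u\le1/20$, which implies $\cosh(3\sqrt u)-1\le9u$. Lemma 5 gives $L(q)-q_{\max}\ge0.2u$ and $q_{\max}-q_{\min}\le3$. By (14), the choice $f=q$ has relative error at least $d^3/(150\,Cr)$.

For $d<74$, take $f(y)=-\sum_iy_i\,y(\Gamma(\{i\}))$. By (13) and the Cauchy–Schwarz inequality, $-1\le f\le-1/a$ on $\Delta$. The argument of Lemma 5 gives $L(f)=-1/M$. The relative error is thus at least $2/(3Cr)$, which suffices because $d$ is bounded. In both cases $f$ is non-constant on $\Delta$, since $L(f)>f_{\max}$. $\square$

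We have not determined the leading constant of either threshold.

## A Theoretical Extensions

We first give explicit exact levels for Cartesian products of simplices (Appendix A.1) and then prove finite exactness over every polytope (Appendix A.2).

### A.1 Cartesian Products of Simplices

Let $P$ be a product of $K$ simplices of arbitrary dimensions, for example a hypercube. For $r\ge d$, define

$$
\varepsilon'(d,r)=\sinh^2\Big(\sum_{j=1}^{d-1}\Big\lfloor\frac d{j+1}\Big\rfloor\operatorname{artanh}\sqrt{j/r}\Big).
$$

**Theorem 4** *If $r\ge d$ and $\kappa_d\,\varepsilon'(d,r)\le r$, then level $Kr$ of the RLT hierarchy is exact in degree $d$ over $P$. This condition holds for some $r=(16+o(1))\,d^3/\ln^2d$ that depends only on $d$.*

*Proof* Homogenize each block of variables to degree $r$. As in (5), every feasible $L$ becomes a convex combination of functionals $B_\alpha$, where $\alpha=(\alpha^1,\dots,\alpha^K)$ with $|\alpha^l|=r$, and $B_\alpha$ acts on a monomial as the product of the blockwise Bernstein coefficients.

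Set $x=\alpha/r$, and let $Y_\theta$ have independent Dirichlet blocks with parameters $\theta x^l$. In a monomial of degree at most $d$, at most $\lfloor d/(j+1)\rfloor$ blocks have a degree above $j$. Lemma 1 therefore holds with the denominator $\prod_{j<d}(\theta+j)^{\lfloor d/(j+1)\rfloor}$.

In the proof of Lemma 3, we let the random vertex $V$ have independent blocks. Then $G''(0)$ is the sum of the blockwise expressions $\mathcal Ap(y)$, and (10) holds for this sum. So does (11), as we see by conditioning on all blocks but one and summing over the blocks. Hence Lemma 3 is unchanged, and the proof of Theorem 2 applies with $\varepsilon'$ in place of $\varepsilon$.

The sum in the definition of $\varepsilon'$ is at most $2\sqrt{d^3/r}\,/(1-d/r)$. For $r=\lceil\gamma d^3/\ln^2d\rceil$ with $\gamma>16$, we thus have $\kappa_d\varepsilon'(d,r)\le d^{\,2+4/\sqrt\gamma+o(1)}\le r$ for large $d$. $\square$

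### A.2 Linear Constraints

General polytopes require a different argument.

**Theorem 5** *For every polytope $P$ and every $d\ge2$, some finite level of the RLT hierarchy is exact in degree $d$ over $P$. At this level, the relaxation has the value (4) of the vertex lifting for all concave $g$ and all polynomials $f$ of degree at most $d$ that are convex on $P$.*

We regard polynomials as functions on the affine hull of $P$. This is legitimate because a feasible $L$ vanishes on all polynomials of degree at most $r$ that vanish on that hull. Indeed, if an affine function $a$ vanishes on $P$, then by Farkas' lemma both $a$ and $-a$ are non-negative combinations of $1$ and the $\ell_i$. Moreover, the products $\ell^\beta$ with $|\beta|<r$ span the polynomials of degree less than $r$.

Let $\mathcal H_r(P)$ be the convex cone generated by the products $\ell^\alpha$ with $|\alpha|\le r$, and let $\mathcal H(P)=\bigcup_r\mathcal H_r(P)$. By Farkas' lemma, these cones do not depend on the description of $P$. The cone $\mathcal H(P)$ is closed under multiplication, and by Handelman's theorem [14] it contains every polynomial that is strictly positive on $P$.

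Let $\mathcal C(P)$ be the closed cone of polynomials of degree at most $d$ that are concave and non-negative on $P$. By Proposition 1, it suffices to show that $\mathcal C(P)\subseteq\mathcal H_r(P)$ for some $r$. We need a gluing argument of a type that is familiar in real algebraic geometry [5, 16].

**Lemma 6** *Let $Q$ be compact, and let $p,g_1,\dots,g_N$ be polynomials. Suppose that for every $z\in Q$ there is an identity $p=\sum_ka^z_kg_k$ with polynomials $a_k^z$ that are all positive at $z$. Then $p=\sum_ka_kg_k$ for polynomials $a_k$ that are all positive on $Q$.*

*Proof* Cover $Q$ by finitely many open sets, on the $t$-th of which all $a_k^{z_t}$ are positive. Let $(\psi_t)$ be a subordinate continuous partition of unity, so that $\sum_t\psi_ta_k^{z_t}>0$ on $Q$. Approximate all $\psi_t$ but one uniformly by polynomials, and replace the remaining one by one minus their sum. For sufficiently close approximations, the resulting polynomials $a_k$ are positive on $Q$, and they satisfy the identity exactly. $\square$

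*Proof of Theorem 5* We use induction on the dimension of $P$, the case of a point being trivial. We identify the affine hull of $P$ with $\mathbb R^n$. The elements of unit norm in $\mathcal C(P)$ form a compact set. It thus suffices to fix a non-zero $p_0\in\mathcal C(P)$ and to find one cone $\mathcal H_r(P)$ that contains all $p\in\mathcal C(P)$ near $p_0$.

*Step 1: The zeros of $p_0$.* Let $z\in P$ be a zero of $p_0$, and let $\tau(y)=\nabla p_0(z)^\top(y-z)$ be the tangent there. Concavity gives $\tau\ge p_0\ge0$ on $P$. Hence $F=\{y\in P:\tau(y)=0\}$ is a proper face that contains $z$, and $p_0$ vanishes on $F$ and thus on its affine hull $E$.

For $y\in F$ and $h$ parallel to $E$, we have $h^\top\nabla^2p_0(y)h=0$. As the Hessian is negative semidefinite on $P$, this implies $\nabla^2p_0(y)h=0$. The polynomial map $\nabla p_0$ is therefore constant on $F$, and hence on $E$. Thus $\tau$ is the tangent of $p_0$ at every point of $E$, including those outside $P$. If the affine hulls of two such faces meet, the faces have the same tangent and coincide.

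The zero set of $p_0$ in $P$ is consequently a union of proper faces $F_1,\dots,F_s$, $s\ge0$, whose affine hulls $E_1,\dots,E_s$ are pairwise disjoint. Let $\tau_j$ be the tangent along $F_j$, and let $J_j$ index the slack functions that vanish on $F_j$.

For small $\eta>0$, the function $\tau_j-\eta\sum_{i\in J_j}\ell_i$ is non-negative at all vertices of $P$ and vanishes on $F_j$. By Farkas' lemma, it is a non-negative combination of the $\ell_i$, $i\in J_j$. Hence $\tau_j$ is a combination of these functions with strictly positive coefficients.

*Step 2: Perturbations that preserve the zeros.* Let $\mathcal I_j$ be the ideal of polynomials that vanish on $E_j$; it is generated by the $\ell_i$, $i\in J_j$. For $j\ne l$, disjointness gives an affine function $a_{jl}$ that equals $1$ on $E_j$ and $0$ on $E_l$. The ideals are thus pairwise comaximal, and

$$
\mathcal I:=\bigcap_j\mathcal I_j=\prod_j\mathcal I_j
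$$

is generated by the products $g_k=\prod_j\ell_{i_j}$, indexed by $k=(i_1,\dots,i_s)\in J_1\times\dots\times J_s$. (For $s=0$, the only generator is $1$.) We have $p_0\in\mathcal I$, and $G=\prod_j\tau_j$ is a combination of the $g_k$ with strictly positive coefficients.

Let $\mathfrak m_z$ be the ideal of polynomials that vanish at $z$. We claim that for every $z\in P$ there is $\lambda>0$ with

$$
p_0-\lambda G\in\mathfrak m_z\mathcal I. \tag{15}
$$

If $p_0(z)>0$, then $G(z)>0$, and we take $\lambda=p_0(z)/G(z)$. The difference lies in $\mathfrak m_z\cap\mathcal I$, which equals $\mathfrak m_z\mathcal I$ since $G(z)\ne0$ makes the two ideals comaximal.

If $z\in F_j$, we take $\lambda=1/\prod_{l\ne j}\tau_l(z)$. The difference then has gradient zero at $z$, so it lies in $\mathfrak m_z^2\cap\mathcal I_j=\mathfrak m_z\mathcal I_j$. This equality is immediate in coordinates centred at $z$ in which $E_j$ is a coordinate subspace. The difference also lies in every $\mathcal I_l$, $l\ne j$, and each of these ideals is comaximal with $\mathfrak m_z\mathcal I_j\supseteq\mathcal I_j^2$. This proves (15).

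By (15), Lemma 6 applies and gives $p_0=\sum_ka_kg_k$ with all $a_k>0$ on $P$. For any $w=\sum_kw_kg_k\in\mathcal I$, Handelman's theorem applied to $a_k\pm\eta w_k$ shows that $p_0\pm\eta w\in\mathcal H(P)$ for small $\eta>0$. We let $w$ run through a basis of the finite-dimensional space $\mathcal I_{\le D}$ of elements of $\mathcal I$ of degree at most $D$, and we take convex combinations. This yields:

(∗) *For every $D\ge d$, some cone $\mathcal H_r(P)$ contains a neighbourhood of $p_0$ in $\mathcal I_{\le D}$.*

*Step 3: Separating the faces.* Let $j\ne l$. For $z\in F_j$ we have $\tau_l(z)>0$, and so

$$
a_{jl}-\tau_l/\tau_l(z)\in\mathfrak m_z\cap\mathcal I_l=\mathfrak m_z\mathcal I_l .
$$

Lemma 6 with $Q=F_j$ gives $a_{jl}=\sum_{i\in J_l}c_i\ell_i$ for polynomials $c_i$ that are positive on $F_j$. For large $t$, all $c_i+t\tau_j$ are positive on $P$. Hence $\sum_{i\in J_l}(c_i+t\tau_j)\ell_i$ belongs to $\mathcal H(P)$, and it equals $1$ on $E_j$ and $0$ on $E_l$. Multiplying these polynomials over $l\ne j$, we obtain $\chi_j\in\mathcal H(P)$ that equals $1$ on $E_j$ and $0$ on all other $E_l$.

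*Step 4: Arbitrary perturbations.* Let $p\in\mathcal C(P)$. Its restriction to $E_j$ lies in $\mathcal C(F_j)$, and within $E_j$ the face $F_j$ is described by the $\ell_i$ with $i\notin J_j$. By the induction hypothesis, there is a level $r'$, independent of $p$, such that $p$ agrees on $E_j$ with a polynomial

$$
h_j=\sum_{|\alpha|\le r'}\gamma_{j\alpha}\,\ell^\alpha,\qquad\gamma_{j\alpha}\ge0,
$$

in which only slack functions with $i\notin J_j$ occur.

Fix a point $z_j$ in the relative interior of $F_j$. All these products are positive at $z_j$, so $\gamma_{j\alpha}\le p(z_j)/\ell^\alpha(z_j)$. As $p\to p_0$, we have $p(z_j)\to0$ and therefore $h_j\to0$.

The polynomial $p-\sum_j\chi_jh_j$ vanishes on every $E_j$, has a degree bounded independently of $p$, and tends to $p_0$. By (∗), it lies in one fixed cone $\mathcal H_r(P)$ once $p$ is close to $p_0$. The terms $\chi_jh_j$ also lie in a cone of fixed level. Hence so does $p$, which completes the induction. $\square$

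The proof relies on compactness and gives no explicit level. No bound in terms of $d$ and the dimension alone is possible. To see this, let $P$ be a regular $m$-gon inscribed in the unit circle. By linear programming duality, exactness of level $r$ in degree $2$ implies $1-\|y\|_2^2\in\mathcal H_r(P)$. Every product in this representation must vanish at all $m$ vertices, while each slack function vanishes at only two of them. Thus $r\ge m/2$.
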